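# Minimax estimation of jump-diffusion models at a fixed sampling interval, in the interior and at a square-root boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe a stationary jump-diffusion on $[0,1]$ with square-root boundaries at $n+1$ times a fixed distance $\Delta$ apart. The drift, the diffusion coefficient, the state-dependent jump intensity and the jump-size density are all unknown and sufficiently smooth. Jumps are upward and bounded away from zero. Their intensity is positive at the origin and vanishes where a jump could leave the interval. For every $\Delta>0$ we prove identification and find the minimax rates. For smoothness $s$ and Feller index at most $\bar\nu$, the first two infinitesimal moments have rate $n^{-s/(2s+5)}$ at interior points where jumps are allowed, and rate $n^{-s/(2s+\bar\nu+2)}$ at the origin. An $r$-smooth jump density has rate $n^{-r/(2r+2\bar\nu+5)}$. If the intensity instead vanishes near the origin, and the other three coefficients are known and infinitely smooth, the jump density has no polynomial rate.

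## 1. Introduction

Nonparametric inference for a continuous-time model usually begins with its first and second infinitesimal moments. These are estimated by kernel regression of increments and squared increments on the current level (Stanton, 1997; Bandi & Phillips, 2003; Bandi & Nguyen, 2003).

Interest rates, variances and proportions have a state space with an edge. Chen (1999, 2000) introduced beta and gamma kernels for data of this kind. Gospodinov and Hirukawa (2012) applied asymmetric kernels to diffusions. Hanif (2016) applied them to jump-diffusions, with separate statements for interior and boundary points; see also Song and Wang (2017). Their minimax properties have been studied for density estimation (Bertin & Klutchnikoff, 2011; Ouimet, 2026). Hanif's paper leaves two basic questions. How well can any method estimate the moments at the boundary, compared with the interior? And must the sampling interval tend to zero?

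For the diffusion

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

uniformly elliptic and reflected in an interval, Gobet, Hoffmann and Reiß (2004) found the minimax rates at a fixed sampling interval; see also Nickl and Söhl (2017) and Chorowski (2018). Their method uses reversibility, which upward jumps destroy.

Much less is known with jumps. Koskela, Spanò and Jenkins (2019) proved posterior consistency for a known diffusion coefficient, up to models with the same transition operator. Xu (2013) considered the Lévy density of a Cox–Ingersoll–Ross process whose other parameters are known. For a Lévy process with a Brownian part, the optimal rates are only logarithmic (Neumann & Reiß, 2009). We know of no earlier rates at a fixed sampling interval when the drift, the diffusion coefficient, the intensity and the jump density are all unknown functions.

We obtain these rates, with matching lower bounds and for every $\Delta>0$. The setting is a smooth model on $[0,1]$ with square-root boundaries and upward jumps of finite activity, whose sizes are bounded away from zero and whose intensity is positive at the origin. There are three conclusions.

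* The infinitesimal moments are easier to estimate at the origin than in the interior exactly when the bound $\bar\nu$ on the Feller index is below $3$.
* The unknown jumps do not change the rates for $b$ and $\sigma^2$, which are those found by Gobet et al. for (1.1).
* The jump density has a polynomial rate because jumps start from the boundary. Near the origin the law of the process has the profile $x^{\nu-1}$ of a gamma kernel, so the problem resembles deconvolution with gamma errors (Fan, 1991).

Section 2 describes the model and the estimators. Section 3 gives the assumptions, the preliminary lemmas and the main results. The proofs are in Section 4.

## 2. Jump-diffusion model and estimators

We consider

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad \tfrac12\sigma^2(x)=A(x)=x(1-x)a(x). \tag{2.1}$$

The process $J$ jumps with intensity $\lambda(X_{t-})$, and the jump sizes are independent with density $g$. The parameter is $\theta=(a,b,\lambda,g)$. With $\mu_j=\int z^jg(z)\,dz$, the infinitesimal moments are

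$$M^1=b+\mu_1\lambda,\qquad M^2=\sigma^2+\mu_2\lambda. \tag{2.2}$$

The Feller index is $\nu=b(0)/a(0)$. We allow $\nu<1$, in which case the origin is attainable.

The generator is

$$L=L_0-\lambda+K,\qquad L_0f=Af''+bf',\qquad K=\lambda G,\qquad Gf(x)=\int_0^1g(y-x)f(y)\,dy.$$

Let $m$ be the speed density, defined by $(Am)'=bm$ and $\int m=1$, and put $\langle\psi,f\rangle=\int\psi fm$. We realize $L_0f=m^{-1}(Amf')'$ as a self-adjoint operator in $L^2(m)$, with $Amf'=0$ at both ends. A star denotes the transpose for $\langle\cdot,\cdot\rangle$. We write $P_t=e^{tL}$ and $P=P_\Delta$.

The data are $X_0,X_\Delta,\dots,X_{n\Delta}$ from the stationary process. For fixed $\Delta$, a Nadaraya–Watson estimator targets $\Delta^{-1}E[(X_\Delta-x)^j\mid X_0=x]$, which in general differs from $M^j(x)$. We therefore fit the law $\Gamma_\theta$ of $(X_0,X_\Delta)$ to the empirical law $\hat\Gamma$ of the $n$ consecutive pairs.

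For $0<h\le1$ put $\|\psi\|_{(h)}=\|\psi\|_{L^2}+h\|\psi'\|_{L^2}$. For a signed measure $\Lambda$ on $[0,1]^2$, write $\Lambda(\psi,f)=\int\psi(x)f(y)\,d\Lambda$ and define

$$|\Lambda|_h=\sup\{|\Lambda(\psi,f)|+|\Lambda(f,\psi)|:\ \|\psi\|_{(h)}\le1,\ \|f\|_{C^1}\le1\},$$

$$|\Lambda|_{x,\tau}=\sup\{|\Lambda(\psi,f)|:\ \operatorname{supp}\psi\subset[x+\tau/2,x+\tau],\ \tau\|\psi'\|_\infty\le1,\ \|f\|_{C^1}\le1\}.$$

The class $\Theta$ and its constants $s,r,\bar\nu$ are specified in Section 3. At a design point $x$, let $\tau=\tau_n(x)$ be the unique positive solution of

$$n\,\tau^{2s+5}(x+\tau)^{\bar\nu-3}=1, \tag{2.3}$$

and put $\bar V=\tau(x+\tau)^{\bar\nu-1}$. The pointwise estimator $\hat M^j(x)$ is the value of (2.2) at a minimizer over $\vartheta\in\Theta$ of

$$|\hat\Gamma-\Gamma_\vartheta|_1+\bar V^{-1/2}|\hat\Gamma-\Gamma_\vartheta|_{x,\tau}. \tag{2.4}$$

The global estimator $\hat\theta$ minimizes over $\Theta$

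$$h_1^{1/2}|\hat\Gamma-\Gamma_\vartheta|_{h_1}+h_2^{1/2}|\hat\Gamma-\Gamma_\vartheta|_{h_2},\qquad h_1=n^{-1/(2s+5)},\quad h_2=n^{-1/(2r+2\bar\nu+5)}. \tag{2.5}$$

Measurable minimizers exist because $\Theta$ is compact and $\vartheta\mapsto\Gamma_\vartheta$ is continuous in total variation (Lemma 1).

**Remark 1** Put $\varsigma=\tau^2/(x+\tau)$. Then $\tau\asymp(x\varsigma+\varsigma^2)^{1/2}$, the standard deviation of Chen's gamma kernel with smoothing parameter $\varsigma$. Equation (2.3) reads $n\bar V\varsigma^2\tau^{2s}=1$. Without the factor $\varsigma^2$, this is the balance for regression with a degenerate design (Gaïffas, 2005).

## 3. Assumptions and main results

Fix $\Delta>0$, $\bar\nu>0$ and integers $s,r\ge\bar\nu+10$. Fix also $0<z_0<z_1$ and $\ell>0$ with $\ell+z_1<1$, and a constant $B>1$.

**A1.** The norms of $a$ in $W^{s+1,\infty}[0,1]$, of $b$ and $\lambda$ in $W^{s,\infty}[0,1]$, and of $g$ in $W^{r,\infty}(\mathbb R)$ are at most $B$.

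**A2.** $a\ge1/B$, $b(0)\ge1/B$, $b(1)\le-1/B$ and $\nu\le\bar\nu$.

**A3.** $g$ is a probability density supported in $[z_0,z_1]$, $\lambda\ge0$, and $\lambda=0$ on $[\ell,1]$.

**A4.** $\lambda(0)\ge1/B$.

Let $\Theta_0$ be the class given by A1–A3 and $\Theta$ the class given by A1–A4. Both are compact in the uniform norm. Under A1–A3, the Yamada–Watanabe theorem and interlacing of the jumps give a unique solution of (2.1) in $[0,1]$.

For the lower bounds we fix a *reference model*. It has $a=1$ and $b(x)=\bar\nu(1-x)-x$, so that $m=\bar\nu x^{\bar\nu-1}$. Its $\lambda$ and $g$ are $C^\infty$, satisfy A3, and are positive on $[0,\ell)$ and $(z_0,z_1)$ respectively. We take $B$ large enough that this model satisfies A1–A4 with $B/2$ in place of $B$.

**Remark 2** Some models on $[0,\infty)$ reduce to this setting by a change of scale that is linear on the range of the jumps. An example is $\sigma^2=c_1x^3$, $b=-c_2x^2$ and $\lambda=0$ for large $x$, with $c_1,c_2>0$. Models with jumps at arbitrarily high levels are not covered.

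Put $k=\lceil\bar\nu\rceil+7$, so that $k+3\le\min(s,r)$. We write $C^j=C^j[0,1]$, with norm $\max_{i\le j}\|f^{(i)}\|_\infty$, and $H^t$ for the Sobolev spaces on $\mathbb R$. Constants $c,C>0$ may depend on the fixed quantities, but not on the parameters or on $n,h,x,\tau$.

**Lemma 1** Uniformly over $\Theta_0$, the following hold, where $T_t$ is either $P_t$ or $P_t^*$.

(i) For $j\le k+1$, $T_t$ is a strongly continuous semigroup on $C^j$, of norm at most $C$ for $t\le\Delta$.

(ii) $\|T_tf\|_{C^{k+1}}\le C\|f\|_{L^1(m)}$ for $\Delta/8\le t\le\Delta$.

(iii) For $f\in C^k$, the map $\theta\mapsto T_tf\in C^k$ is continuous, uniformly in $t\le\Delta$.

(iv) $P$ has a density $p$ with respect to $m$, and $c\le p\le C$. The invariant law is $\pi=\varpi m$, with $\varpi\ge c$ and $\|\varpi\|_{C^{k+1}}\le C$. The law $\Gamma_\theta$ is continuous in total variation.

**Lemma 2** For $\theta\in\Theta_0$, each of $L$ and $L^*$ has compact resolvent, its generalized eigenfunctions span a dense subspace of $C^k$, and the imaginary parts of its eigenvalues tend to zero. Moreover, for every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all $\theta\in\Theta_0$ and $0\le i\le3$ there are $f_i,\psi_i$ of $C^k$-norm at most $C_\varepsilon$ with

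$$\|Pf_i-x^i\|_{C^k}+\|P^*\psi_i-x^i\|_{C^k}\le\varepsilon.$$

For $0\le h\le1$ and a function $F$ on $\mathbb R$ with Fourier transform $\mathcal FF$, put

$$[F]_{t,h}^2=\int(1+\xi^2)^{-t}(1+h^2\xi^2)^{-1}|\mathcal FF(\xi)|^2\,d\xi.$$

Thus $[\,\cdot\,]_{t,0}$ is the norm of $H^{-t}$. Let $w=\lambda m$, extended by zero.

**Lemma 3** Let $\theta\in\Theta$, $\|u\|_{C^k}\le C_0$ and $0\le t\le6$. Let $\eta$ be bounded and supported in $[z_0,z_1]$. Then

$$[(uw)*\eta]_{t,h}\le C[\eta]_{t+\nu,h}.$$

If $u(0)=0$, then $\nu$ may be replaced by $\nu+1$. If $u(0)\ge1/C_0$, then also $[\eta]_{t+\nu,h}\le C[(uw)*\eta]_{t,h}$. The constants may depend on $C_0$.

**Lemma 4** For $\theta\in\Theta$, $0<h\le1$ and $x+\tau\le\ell$,

$$E_\theta|\hat\Gamma-\Gamma_\theta|_h^2\le\frac C{nh},\qquad E_\theta|\hat\Gamma-\Gamma_\theta|_{x,\tau}^2\le\frac{C\tau(x+\tau)^{\nu-1}}n.$$

Objects belonging to a second parameter carry a tilde. We put

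$$\alpha=(\tilde A-A)m,\quad\beta=(\tilde b-b)m,\quad\gamma=(\tilde\lambda-\lambda)m,\quad\eta=\tilde g-g,$$

and $d_h=|\tilde\Gamma-\Gamma|_h$, $d_{x,\tau}=|\tilde\Gamma-\Gamma|_{x,\tau}$. Note that $d_1\le d_h$. We write $\alpha(\chi)=\int\alpha\chi$, and $\mathcal N_j$ for the sum of the norms of $\alpha,\beta,\gamma$ in the dual of $C^j$. The next lemma is the central step.

**Lemma 5** For all $\theta,\tilde\theta\in\Theta$,

$$\mathcal N_3+\|\eta\|_{H^{1-k}}\le Cd_1.$$

**Lemma 6** Let $\theta$ be the reference model. Let $\tilde\theta\in\Theta$ differ from it in one of the following ways, and define $S$ accordingly.

(a) $\tilde A-A$ is supported in a fixed compact subset of $(0,1)$, and $\tilde b-b=(m(\tilde A-A))'/m$. Put $S=\|\tilde A-A\|_{H^{-1}}$.

(b) $\tilde\lambda-\lambda=L_0\phi$, where $\phi\in C^\infty[0,1]$ is supported in $[0,\ell)$. Put $S=\|\phi\|_{L^2(m)}$.

(c) Only $g$ changes. Put $S=\|\eta\|_{H^{-2-\bar\nu}}$.

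Then the Kullback–Leibler divergence of the law of the sample under $\tilde\theta$ from its law under $\theta$ is at most $C+CnS^2$.

We can now state the main results. Risk means root mean squared error, and the minimax risk is the infimum over all estimators of the maximal risk.

**Theorem 1** Let $\Delta>0$ and $0<\ell_0<\ell$. For all large $n$, all $x\in[0,\ell_0]$ and $j=1,2$, the minimax risk for $M^j(x)$ under A1–A4 lies between $c\,\tau_n(x)^s$ and $C\,\tau_n(x)^s$. The estimator $\hat M^j(x)$ attains the upper bound.

**Theorem 2** Let $\Delta>0$, and let $I\subset(0,1)$ be a nondegenerate compact interval with $\min I<\ell$. Under A1–A4 the minimax risks have the following exact orders, and $\hat\theta$ attains all of them.

| Function | Loss | Rate |
|---|---|---|
| $\sigma^2$ | $L^2(I)$ | $n^{-(s+1)/(2s+5)}$ |
| each of $b,\ \lambda,\ M^1,\ M^2$ | $L^2(I)$ | $n^{-s/(2s+5)}$ |
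| $g$ | $L^2(\mathbb R)$ | $n^{-r/(2r+2\bar\nu+5)}$ |

**Theorem 3** Let $a,b,\lambda$ be known $C^\infty$ functions satisfying A1–A3, with $\lambda=0$ near the origin. Let $R_n$ be the minimax $L^2$-risk for $g$ over the densities allowed by A1 and A3. Then $n^\varepsilon R_n\to\infty$ for every $\varepsilon>0$.

Solving (2.3) gives the first corollary. Lemma 5 gives the second.

**Corollary 1** Under A1–A4, the minimax rate for $M^1(x)$ and $M^2(x)$ is $n^{-s/(2s+5)}$ at a fixed interior point $x\in(0,\ell)$. At boundary points $x=O(n^{-1/(2s+\bar\nu+2)})$ it is $n^{-s/(2s+\bar\nu+2)}$.

**Corollary 2** Under A1–A4, for every $\Delta>0$, the operator $P_\Delta$ determines $(a,b,\lambda,g)$.

The estimators use $s,r,\bar\nu$ and $B$, and we make no claim about their computational cost. The constant in Lemma 5 comes from a compactness argument and is not explicit. We have not optimized the threshold $\bar\nu+10$.

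## 4. Proofs

**Proof of Lemma 1.** Put $\nu_1=-b(1)/a(1)$. Then $\nu,\nu_1\in[B^{-2},B^2]$ and $m=x^{\nu-1}(1-x)^{\nu_1-1}\rho$, where $\rho$ and $1/\rho$ are bounded in $W^{s,\infty}$. The kernel of $K$ with respect to $m$ is $\lambda(x)g(y-x)/m(y)$, which vanishes unless $y\in[z_0,\ell+z_1]$. Hence $K$ and $K^*$ are bounded from $L^1(m)$ to $C^{k+1}$.

Let $L_0f=F$ and $\rho_0=x^{1-\nu}m$. For $x\le2/3$,

$$f'(x)=\frac1{A(x)m(x)}\int_0^xFm=\frac1{(1-x)a(x)\rho_0(x)}\int_0^1t^{\nu-1}(F\rho_0)(tx)\,dt, \tag{4.1}$$

and a symmetric formula holds near $1$.

If $F\in L^q(m)$, Hölder's inequality gives $|f'(x)|\le Cx^{-\nu/q}\|F\|_{L^q(m)}$. So $f\in L^{q'}(m)$ with $1/q'=1/q-1/(2B^2)$ when this number is positive, and $f\in C^0$ otherwise. If $F\in C^j$ with $j\le k+1$, the second expression gives $f\in C^{j+1}$.

We thus have a finite chain of spaces from $L^2(m)$ to $C^{k+1}$ such that, if $f$ and $L_0f$ are bounded in one space, then $f$ is bounded in the next. The operators $\lambda,K,K^*$ are bounded on each space. Hence, for a fixed $N$, the domains of $L^N$ and $(L^*)^N$ embed uniformly in $C^{k+1}$.

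The numerical ranges of $L$ and $L^*$ lie in a fixed horizontal half-strip, so the semigroups are analytic with uniform bounds. Therefore $T_t:L^2(m)\to C^{k+1}$ is bounded for $\Delta/16\le t\le\Delta$. By duality, so is $T_t:L^1(m)\to L^2(m)$. Composition gives (ii).

For (i) we use a maximum principle for derivatives, an idea going back to Ethier (1976). Let $F\in C^j$, $\kappa>0$ and $f=(\kappa-L_0)^{-1}F$. By the above, $f\in C^{j+1}$. For $i\le j$, the function $\phi=f^{(i)}$ satisfies on $(0,1)$

$$\kappa\phi-A\phi''-(b+iA')\phi'=F^{(i)}+O(\|f\|_{C^j}),$$

with a remainder that is continuous on $[0,1]$. So $A\phi''$ has limits at the end points, and these are zero because $\phi'$ is bounded. The coefficient $b+iA'$ points inward at both ends. Evaluating at the maximum of $\pm\phi$ gives $(\kappa-C)\|f\|_{C^j}\le\|F\|_{C^j}$.

The domain of $L_0$ in $C^j$ contains the polynomials. The Hille–Yosida theorem and bounded perturbation now give (i). Itô's formula then identifies $P_t$ with the transition semigroup of (2.1).

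If $\theta_n\to\theta$, then $m_n\to m$ in $L^1$ and locally uniformly. Hence $L_n\to L$ and $L_n^*\to L^*$ as operators from $C^2$ to $C^0$. Duhamel's formula gives convergence of $T_tf$ in $C^0$ for polynomial $f$. Interpolation with the $C^{k+1}$ bound, followed by density, gives (iii).

By (ii) for both semigroups, $p$ exists and is uniformly bounded and Lipschitz on $[0,1]^2$. By (iii) it depends continuously on $\theta$ in the uniform norm. Paths without jumps give $p\ge e^{-B\Delta}p^0$, where $p^0$ corresponds to $\lambda=0$. The transition density of a regular diffusion is positive on the open square (Itô & McKean, 1965, §4.11), and the Chapman–Kolmogorov equation extends this to the closed square. Compactness gives $p\ge c$.

Doeblin's condition now yields a unique invariant law and uniform geometric ergodicity. The remaining claims follow from $\varpi=P^*\varpi$ and uniqueness. ∎

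**Proof of Lemma 2.** The operator $(1-L_0)^{-N}$ maps $L^2(m)$ boundedly into $C^0$, so it is Hilbert–Schmidt. We use Keldysh's theorem (Gohberg & Krein, 1969, Theorem V.10.1): if a self-adjoint operator has resolvent in a Schatten class, then every bounded perturbation of it has a complete system of generalized eigenfunctions.

The span $E$ of the generalized eigenfunctions is therefore dense in $L^2(m)$. It lies in $C^{k+1}$ and satisfies $T_tE=E$. Each $T_t$ with $t>0$ is bounded from $L^2(m)$ to $C^k$, so the $C^k$-closure of $E$ contains $T_tf$ for every $f\in C^k$. Letting $t\to0$ shows that $E$ is dense in $C^k$.

In particular $T_\Delta$ has dense range in $C^k$. Lemma 1(iii) and a finite cover of $\Theta_0$ give the uniform approximation.

Finally, let $Lf_n=\kappa_nf_n$ with $\|f_n\|_{L^2(m)}=1$ and $|\kappa_n|\to\infty$. For $\psi\in C^2$ we have $\langle\psi,f_n\rangle=\kappa_n^{-1}\langle L^*\psi,f_n\rangle\to0$, so $f_n\to0$ weakly. Since $K$ is compact and $L_0-\lambda$ is self-adjoint, $\operatorname{Im}\kappa_n=\operatorname{Im}\langle\bar f_n,Kf_n\rangle\to0$. The same argument applies to $L^*$. ∎

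**Proof of Lemma 3.** On $(0,\infty)$ write

$$uw=\omega_0x^{\nu-1}+x^\nu\omega_1(x),\qquad\omega_0=u(0)\lambda(0)\rho(0).$$

The function $\omega_1$ has bounded derivatives up to order $k-1$. For $\operatorname{Re}z\ge1$ we claim that

$$\int_0^\infty e^{-zx}uw\,dx=\Gamma(\nu)\,\omega_0z^{-\nu}+O(|z|^{-\nu-1}), \tag{4.2}$$

where $\Gamma(\nu)$ is the gamma function. To see this, split $x^\nu\omega_1$ with a smooth cutoff at $x\asymp1/|z|$. The inner part contributes $O(|z|^{-\nu-1})$. Integrating the outer part by parts $N=\lceil\bar\nu\rceil+2$ times bounds it by

$$C|z|^{-N}\int_{1/|z|}^\infty(x^{\nu-N}+x^\nu)e^{-x}\,dx\le C|z|^{-\nu-1}.$$

For fixed $M$, multiplication by $e^{\pm Mx}$ is bounded in $[\,\cdot\,]_{t,h}$ on functions supported in $[0,1]$. By Peetre's inequality, the bound is uniform in $h$ and in bounded $t$. After multiplication by $e^{-Mx}$, convolution with $uw$ is the Fourier multiplier (4.2) at $z=M+i\xi$. This gives both upper bounds.

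If $u(0)\ge1/C_0$, then $\omega_0\ge c$ by A4. For $M$ large the multiplier then has modulus at least $c|z|^{-\nu}$, which gives the lower bound. ∎

**Proof of Lemma 4.** The chain of pairs $Y_i=(X_{(i-1)\Delta},X_{i\Delta})$ is uniformly geometrically ergodic. For a bounded Hilbert-valued function $\Phi$, summing covariances gives

$$E\Big\|\frac1n\sum_i\Phi(Y_i)-E\Phi(Y_1)\Big\|^2\le\frac Cn\,\sup\|\Phi\|\;E\|\Phi(Y_1)\|.$$

Let $\Phi(y)$ be evaluation at $y$ on the Hilbert tensor product of $H^1[0,1]$ with a second space.

For the first bound, the second space has squared norm $\|\psi\|_{L^2}^2+h^2\|\psi'\|_{L^2}^2$, and we use both orders of the factors. Then $\|\Phi\|\le Ch^{-1/2}$.

For the second bound, it is $H_0^1(x+\tau/2,x+\tau)$ with norm $\tau^{1/2}\|\psi'\|_{L^2}$. Then $\|\Phi\|$ is at most $C$ times the indicator that the first coordinate lies in this window. The window has probability at most $C\tau(x+\tau)^{\nu-1}$.

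In both cases the dual Hilbert norms dominate the required seminorm up to a constant. ∎

**Proof of Lemma 5.** *Step 1: identities.* Put $Q=\tilde P-P$ and $\mathcal D(\psi,f)=\langle\psi,(\tilde L-L)f\rangle$. Since $\int\eta=0$,

$$\mathcal D(\psi,f)=\alpha(\psi f'')+\beta(\psi f')+\gamma\big(\psi(\tilde Gf-f)\big)+\int\eta(z)\int\psi(x)w(x)f(x+z)\,dx\,dz. \tag{4.3}$$

Let $\mathcal W=\mathcal N_4+\|\eta\|_{H^{-k}}$. The last term of (4.3) is at most $C\mathcal W\|\psi\|_{L^1(m)}\|f\|_{C^k}$, and

$$|\mathcal D(\psi,f)|\le C\mathcal W\|\psi\|_{C^4}\|f\|_{C^k}. \tag{4.4}$$

Each generator commutes with its own transition operator, as in the moment conditions of Hansen and Scheinkman (1995). Hence

$$\mathcal D(P^*\psi,f)-\mathcal D(\psi,\tilde Pf)=\langle L^*\psi,Qf\rangle-\langle\psi,Q\tilde Lf\rangle. \tag{4.5}$$

With $\Lambda=\tilde\Gamma-\Gamma$, direct substitution gives

$$\langle\psi,Qf\rangle=\Lambda(\psi/\varpi,f)-\Lambda\big((\psi/\varpi)\tilde Pf,1\big).$$

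Put $q(\psi)=\sup\{|\langle\psi,Qf\rangle|:\|f\|_{C^1}\le1\}$. Lemma 1 then yields

$$q(\psi)\le Cd_h\|\psi\|_{(h)},\qquad|\langle\psi,Qf\rangle|\le Cd_h\|\psi\|_{C^1}\big(\|f\|_{(h)}+\|f\|_{L^1(\tilde m)}\big), \tag{4.6}$$

$$q(\psi)\le Cd_{x,\tau}\,\tau\|\psi'\|_\infty\quad\text{if }\operatorname{supp}\psi\subset[x+\tau/2,x+\tau]. \tag{4.7}$$

*Step 2: the local coefficients.* By Lemma 2, choose $v_i=\tilde Pf_i$ within $\varepsilon$ of $x^i$ in $C^k$, for $i=1,2,3$. By (4.3)–(4.5) and Lemma 1(ii),

$$\big|\alpha(\psi v_i'')+\beta(\psi v_i')+\gamma(\psi(\tilde Gv_i-v_i))\big|\le C_\varepsilon\big(\mathcal W\|\psi\|_{L^1(m)}+q(L^*\psi)+q(\psi)\big).$$

Consider the matrix with rows $(v_i'',v_i',\tilde Gv_i-v_i)$. On $[0,1-z_1]$ it is within $C\varepsilon$, in $C^3$, of the polynomial matrix obtained for $v_i=x^i$. The determinant of the latter is $-2\tilde\mu_3$, and $\tilde\mu_3\ge z_0^3$. Since $\gamma$ vanishes on $[\ell,1]$, we may alter the third column there so that this closeness holds on all of $[0,1]$.

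Fix $\varepsilon$ small. The entries $e$ of the inverse matrix are then bounded in $C^3$. Taking $\psi=\chi e$ and summing over $i$ gives, for $\chi\in C^3$,

$$|\alpha(\chi)|+|\beta(\chi)|+|\gamma(\chi)|\le C\mathcal W\|\chi\|_{L^1(m)}+C\max_e\big\{q(L^*(\chi e))+q(\chi e)\big\}. \tag{4.8}$$

In particular, $\mathcal N_3\le C(\mathcal W+d_1)$.

*Step 3: the jump density.* Stationarity gives $\mathcal D(\varpi,f)=\int\tilde Lf\,d(\pi-\tilde\pi)$, which is at most $Cd_1\|f\|_{C^3}$ in modulus. By (4.3),

$$\Big|\int f\cdot\big((\varpi w)*\eta\big)\Big|\le C(d_1+\mathcal N_3)\|f\|_{C^5}.$$

Since $H^6\subset C^5$, Lemma 3 bounds $\|\eta\|_{H^{-6-\nu}}$ by $C(d_1+\mathcal N_3)$. As $6+\nu\le k-1$,

$$\mathcal N_3+\|\eta\|_{H^{1-k}}\le C(d_1+\mathcal W). \tag{4.9}$$

*Step 4: passage to a limit.* It remains to prove $\mathcal W\le Cd_1$. We use a compactness–uniqueness argument of a kind familiar in inverse problems (cf. Stefanov & Uhlmann, 2009).

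Suppose that $d_1/\mathcal W\to0$ along a sequence of pairs. Passing to a subsequence, the pairs converge to some $(\theta,\tilde\theta)$, possibly with $\theta=\tilde\theta$. By (4.9) and compact embedding, we may also assume that $(\alpha,\beta,\gamma,\eta)/\mathcal W$ converges in the norm defining $\mathcal W$.

The limit is nonzero, and we again call it $(\alpha,\beta,\gamma,\eta)$. Here $\gamma$ is supported in $[0,\ell]$, $\eta$ is supported in $[z_0,z_1]$, and $\eta(1)=0$. Define $\mathcal D$ from these limits by (4.3).

Along the sequence, Duhamel's formula reads $\langle\psi,Qf\rangle=\int_0^\Delta\mathcal D(P_t^*\psi,\tilde P_{\Delta-t}f)\,dt$. Divide by $\mathcal W$ and use (4.4), (4.6) and Lemma 1(iii). In the limit,

$$\int_0^\Delta\mathcal D(P_t^*\psi,\tilde P_{\Delta-t}f)\,dt=0\qquad(\psi,f\in C^k). \tag{4.10}$$

*Step 5: the limit form has finite rank.* Take a generalized eigenspace of $L^*$ with eigenvalue $\kappa$ and one of $\tilde L$ with eigenvalue $\tilde\kappa$. The bilinear forms on their product make up a finite-dimensional space, on which the two semigroups act by commuting operators. The linear map applied to $\mathcal D$ in (4.10) therefore has the single eigenvalue

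$$\int_0^\Delta e^{t\kappa+(\Delta-t)\tilde\kappa}\,dt.$$

So $\mathcal D$ vanishes on the product unless $\kappa-\tilde\kappa\in(2\pi i/\Delta)(\mathbb Z\setminus\{0\})$. In such an exceptional pair the real parts agree and the imaginary parts differ by at least $2\pi/\Delta$. By Lemma 2 there are only finitely many exceptional pairs.

Let $\Pi$ and $\tilde\Pi$ be the Riesz projections of $L^*$ and $\tilde L$ for the eigenvalues occurring in these pairs. By the density in Lemma 2, $\mathcal D(\psi,f)=\mathcal D(\Pi\psi,\tilde\Pi f)$ on $C^k\times C^k$. Thus

$$\mathcal D(\psi,f)=\sum_{i=1}^N\Big(\int\psi\phi_im\Big)\Big(\int fu_i\tilde m\Big), \tag{4.11}$$

where $\phi_i\in L^2(m)$ and the $u_i$ form a basis of a finite-dimensional $\tilde L^*$-invariant space $U\subset C^k$.

*Step 6: the limit form is zero.* We claim that the $u_i$ are linearly independent on every interval $(0,\delta)$. Indeed,

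$$\tilde L^*u=\tilde L_0u-\tilde\lambda u+\tilde m^{-1}\big((u\tilde w)*\tilde g\big),$$

so the elements of $U$ vanishing on $(0,\delta)$ form an invariant subspace. If this subspace is nonzero, it contains an eigenfunction $u$. The convolution term then vanishes below $\delta+z_0$, and uniqueness for ordinary differential equations gives $u=0$ there. Iterating gives $u=0$ everywhere, a contradiction.

If $f$ is supported in $(0,\delta)$ and $\psi$ in $(\delta,1)$, then every term of (4.3) is zero. By (4.11) and the claim, each $\phi_i$ vanishes on $(\delta,1)$. Since $\delta$ is arbitrary, $\mathcal D=0$.

Now apply $\mathcal D$ to $\psi(x)(y-x)^j$, expanded as a sum of products of a function of $x$ and a function of $y$. With $\eta_j=\eta(z^j)$ we obtain

$$\beta+\tilde\mu_1\gamma+\eta_1w=0,\qquad2\alpha+\tilde\mu_2\gamma+\eta_2w=0,\qquad\tilde\mu_j\gamma+\eta_jw=0\quad(j\ge3).$$

Hence $\gamma=c_0w$ for some constant $c_0$. As $w\ne0$, the distribution $z^3(\eta+c_0\tilde g)$ annihilates all polynomials. Since $\eta+c_0\tilde g$ has compact support away from $0$, it vanishes. Then $\eta(1)=0$ forces $c_0=0$. So all four components vanish, contradicting Step 4. ∎

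**Proof of Lemma 6.** In all three cases $\tilde m=m$. By Lemma 1(iv) and the $\chi^2$ bound, the divergence is at most $C+Cn\|Q\|_{HS}^2$, with the Hilbert–Schmidt norm taken in $L^2(m)$. This reduction follows Gobet et al. (2004).

The operators $L_0,L^*,\tilde L$ have uniformly equivalent graph norms. In case (a) this holds because each graph norm controls the $H^2$ norm on compact subintervals of $(0,1)$. Let $S'$ be the supremum of $|\mathcal D(\psi,f)|$ when one argument has $C^k$-norm at most $1$ and the other has graph norm at most $1$. We first show that $\|Q\|_{HS}\le CS'$.

Put $D=\tilde L-L$ and $R=(\kappa-L)^{-1}$, with $\kappa$ fixed and large. Then $Q=\int_0^\Delta P_tD\tilde P_{\Delta-t}\,dt$ and $P_t=(\kappa-\partial_t)P_tR$. Integration by parts gives

$$\int_0^{\Delta/2}P_tD\tilde P_{\Delta-t}\,dt=\int_0^{\Delta/2}P_tRD(\kappa-\tilde L)\tilde P_{\Delta-t}\,dt-\Big[P_tRD\tilde P_{\Delta-t}\Big]_0^{\Delta/2}.$$

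The operator $RD:C^k\to L^2(m)$ has norm at most $CS'$. Factor $\tilde P_{\Delta-t}=\tilde P_{\Delta/8}\tilde P_{\Delta/8}\tilde P_{3\Delta/4-t}$. The first factor maps $L^2(m)$ to $C^k$, and the second is Hilbert–Schmidt. The third remains bounded after composition with $\tilde L$. So this half of $Q$ has Hilbert–Schmidt norm at most $CS'$. For the other half, transpose and exchange the roles of the two semigroups.

It remains to show that $S'\le CS$.

In case (a), $\mathcal D(\psi,f)=-\int m(\tilde A-A)\psi'f'$, and $m\psi'f'$ is locally bounded in $H^1$.

In case (b), $\mathcal D(\psi,f)=\langle\phi,L_0(\psi(Gf-f))\rangle$, and $Gf$ is bounded in $C^2[0,\ell]$. The bound follows from $L_0(uv)=vL_0u+2Au'v'+uL_0v$ and $\int Au'^2m=-\langle u,L_0u\rangle$.

In case (c), $\mathcal D(\psi,f)=\int f\cdot((\psi w)*\eta)$, and the convolution is supported in $[z_0,\ell+z_1]$. If $\psi$ is the $C^k$ argument, use Lemma 3 with $t=2$ and $h=0$. If $f$ is the $C^k$ argument, the expression is at most $C\|\eta\|_{H^{-k}}\le CS$. ∎

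### 4.1. Proof of Theorem 1

*Upper bound.* Let $\theta$ be the true parameter and $\tilde\theta$ the minimizer of (2.4). Since $\tau\to0$ uniformly in $x$, we may assume $x+\tau\le\ell$. Put $V=\tau(x+\tau)^{\nu-1}$, so that $\bar V\le V\le1$.

Choose $H\in C_c^\infty(1/2,1)$ with $\int H=1$ and $\int t^iH(t)\,dt=0$ for $1\le i<s$. Set

$$\chi(y)=\frac1{\tau\,m(y)}H\Big(\frac{y-x}\tau\Big).$$

By Taylor's formula, $\gamma(\chi)=\tilde\lambda(x)-\lambda(x)+O(\tau^s)$, and likewise for $\alpha$ and $\beta$. Also $\|\chi\|_{L^1(m)}\le C$. On the support of $\chi$ we have $y\asymp x+\tau$, so $|\chi^{(i)}|\le C\tau^{-i}/V$ for $i\le3$.

The functions $\chi e$ and $(L_0-\lambda)(\chi e)$ are supported in $[x+\tau/2,x+\tau]$. Their derivatives are at most $C(x+\tau)\tau^{-3}/V$, because $A\le C(x+\tau)$ there. The remaining part $K^*(\chi e)$ of $L^*(\chi e)$ is bounded in $C^1$.

Lemma 5 gives $\mathcal W+|\tilde\mu_j-\mu_j|\le Cd_1$. Hence (4.6)–(4.8) imply

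$$|\tilde M^j(x)-M^j(x)|\le C\Big(\tau^s+d_1+\frac{x+\tau}{\tau^2V}\,d_{x,\tau}\Big).$$

By minimality, $d_1+\bar V^{-1/2}d_{x,\tau}$ is at most twice the value of (2.4) at $\theta$. By Lemma 4, its root mean square is at most $C(V/(n\bar V))^{1/2}$. The risk is therefore at most

$$C\Big(\tau^s+\frac{x+\tau}{\tau^2}(n\bar V)^{-1/2}\Big),$$

and the two terms are equal by (2.3).

*Lower bound.* Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi'(0)=\varphi''(0)=1$. Perturb the reference model by $\tilde\lambda=\lambda+L_0\phi$, where

$$\phi(y)=\varepsilon\,\frac{\tau^{s+2}}{x+\tau}\,\varphi\Big(\frac{y-x}\tau\Big),\qquad y\in[0,1].$$

Then $|(L_0\phi)^{(i)}|\le C\varepsilon\tau^{s-i}$ for $i\le s$. So $\tilde\theta\in\Theta$ for a small fixed $\varepsilon$ and all large $n$. Moreover,

$$L_0\phi(x)=\varepsilon\tau^s\,\frac{A(x)+\tau b(x)}{x+\tau}\ge c\varepsilon\tau^s.$$

For small $x$ this uses $b(0)>0$, and for the remaining $x$ it uses $\tau\to0$. Thus $M^1(x)$ and $M^2(x)$ both change by at least $c\varepsilon\tau^s$.

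On the other hand,

$$\|\phi\|_{L^2(m)}^2\le C\tau^{2s+5}(x+\tau)^{\bar\nu-3}=C/n.$$

By Lemma 6(b) the divergence is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎

### 4.2. Proof of Theorem 2

*Upper bounds.* We show that for all $\theta,\tilde\theta\in\Theta$ and $0<h\le1$,

$$\begin{aligned}\|\tilde A-A\|_{L^2(I)}&\le C(h^{-1}d_h+h^{s+1}),\\ \|\tilde b-b\|_{L^2(I)}+\|\tilde\lambda-\lambda\|_{L^2(I)}&\le C(h^{-2}d_h+h^s),\\ \|\tilde g-g\|_{L^2}&\le C(h^{-2-\nu}d_h+h^r).\end{aligned} \tag{4.12}$$

The norm $[\,\cdot\,]_{2,h}$ is equivalent to the dual of $\|\chi\|_{H^2}+h\|\chi\|_{H^3}$. So multiplication by a function with three bounded derivatives is bounded in it, uniformly in $h$.

For any fixed $\zeta\in C_c^\infty(0,1)$, apply (4.8) to $\zeta\chi$. With (4.6) and Lemma 5, this gives

$$[\zeta\alpha]_{2,h}+[\zeta\beta]_{2,h}+[\zeta\gamma]_{2,h}\le C_\zeta d_h. \tag{4.13}$$

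Now fix $\zeta$ equal to $1$ on $I\cup[z_0,\ell+z_1]$. By Lemma 2, choose $u_i=P^*\psi_i$ within $\varepsilon$ of $x^i$ in $C^k$, for $i=0,1,2$. Use (4.5) with $\psi=\psi_i$ and $f=\zeta\chi$. The term $\mathcal D(\psi_i,\tilde Pf)$ is at most $Cd_1\|\chi\|_{L^2}$, by (4.4) and Lemmas 1 and 5. The right side of (4.5) is controlled by the second bound in (4.6). Hence

$$|\mathcal D(u_i,\zeta\chi)|\le Cd_h(\|\chi\|_{H^2}+h\|\chi\|_{H^3}).$$

In (4.3), the term $\gamma(u_i\tilde Gf)$ is at most $C\mathcal N_3\|\chi\|_{L^2}$. Integrating the local terms by parts, we get

$$\Big[\zeta\big\{(u_i\alpha)''-(u_i\beta)'-u_i\gamma+(u_iw)*\eta\big\}\Big]_{2,h}\le Cd_h.$$

Expand the derivatives. The terms $u_i''\alpha$, $u_i'\beta$ and $u_i\gamma$ are controlled by (4.13). By Lemma 3, $(u_iw)*\eta$ differs from $u_i(0)\,w*\eta$ by at most $C[\eta]_{3+\nu,h}$ in the same norm. Therefore

$$\Big[\zeta\big\{u_i(\alpha''-\beta')+2u_i'\alpha'+u_i(0)\,w*\eta\big\}\Big]_{2,h}\le C\big(d_h+[\eta]_{3+\nu,h}\big).$$

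For $u_i=x^i$, the matrix with rows $(u_i(y),2u_i'(y),u_i(0))$ has determinant $2y^2$. For a small fixed $\varepsilon$, its inverse is therefore bounded in $C^3$ near $\operatorname{supp}\zeta$. We solve the system and use $\zeta\,(w*\eta)=w*\eta$. The lower bound in Lemma 3 then gives

$$[\zeta\alpha']_{2,h}+[\eta]_{2+\nu,h}\le C\big(d_h+[\eta]_{3+\nu,h}\big).$$

Splitting frequencies gives $[\eta]_{3+\nu,h}\le\delta[\eta]_{2+\nu,h}+C_\delta\|\eta\|_{H^{-k}}$ for every $\delta>0$. We absorb the first term and bound the second by Lemma 5. Together with (4.13) for $\zeta$ and $\zeta'$, this yields

$$[\zeta\alpha]_{1,h}+[\eta]_{2+\nu,h}\le Cd_h. \tag{4.14}$$

Splitting at $|\xi|=1/h$ shows that

$$\|F\|_{L^2}\le C\big(h^{-t}[F]_{t,h}+h^j\|F\|_{H^j}\big).$$

On compact subsets of $(0,1)$, $m$ is bounded below and bounded in $W^{s+1,\infty}$. So $\zeta\alpha$ is bounded in $H^{s+1}$, $\zeta\beta$ and $\zeta\gamma$ in $H^s$, and $\eta$ in $H^r$. Now (4.13) and (4.14) give (4.12).

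Take $\tilde\theta=\hat\theta$. Minimality in (2.5) and Lemma 4 give $Ed_h^2\le C/(nh)$ for $h=h_1,h_2$. Use $h_1$ in the first two lines of (4.12) and $h_2$ in the third. The bounds for $M^1$ and $M^2$ follow because $|\tilde\mu_j-\mu_j|\le Cd_1$.

*Lower bounds.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For binary sequences $\omega$ put

$$\Phi_\omega(y)=\sum_i\omega_i\,\varphi\big((y-y_i)/h\big),$$

where the bumps are disjoint and their number is of order $1/h$. They lie in a fixed compact subinterval of $I\cap(0,\ell)$, or of $(z_0,z_1)$ when $g$ is perturbed. The Varshamov–Gilbert lemma provides at least $e^{c/h}$ sequences, any two of which differ in a fixed fraction of their coordinates.

In the three cases of Lemma 6 take, with $N=\lceil\bar\nu\rceil+2$,

$$\text{(a)}\ \ \tilde A-A=\varepsilon h^{s+2}\Phi_\omega',\qquad\text{(b)}\ \ \phi=\varepsilon h^{s+2}\Phi_\omega,\qquad\text{(c)}\ \ \eta=\varepsilon h^{r+N}\Phi_\omega^{(N)}.$$

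For small $\varepsilon$ these models lie in $\Theta$. For small $h$, their pairwise $L^2$ distances are at least:

* in (a), $c\varepsilon h^{s+1}$ for $\sigma^2$ and $c\varepsilon h^s$ for $b$;
* in (b), $c\varepsilon h^s$ for each of $\lambda$, $M^1$ and $M^2$;
* in (c), $c\varepsilon h^r$ for $g$.

In (a) and (b), $S\le C\varepsilon h^{s+2}$. In (c), interpolation between $L^2$ and $H^{-N}$ gives $S\le C\varepsilon h^{r+\bar\nu+2}$.

Take $h=h_1$ in (a) and (b), and $h=h_2$ in (c). Every divergence is then at most $C+C\varepsilon^2/h$. For small $\varepsilon$ and large $n$, this is below one tenth of the logarithm of the number of hypotheses. Theorem 2.5 of Tsybakov (2009) gives the lower bounds. ∎

### 4.3. Proof of Theorem 3

Let $\theta$ consist of the given $a,b,\lambda$ and the $C^\infty$ reference density $g$. Let $\tilde\theta$ differ from it only in the jump density. Fix any integer $N\ge1$.

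The operator $\tilde Kf=\lambda\int f(\cdot+z)\tilde g(z)\,dz$ is bounded on every $C^j$, uniformly in $\tilde g$. The operator $K^*$ has a $C^\infty$ kernel, and (4.1) now gains a derivative at every order. The proof of Lemma 1(ii) therefore shows that $\tilde P_{\Delta/8}$ and $P^*_{\Delta/8}$ are bounded from $L^2(m)$ to $C^N$, uniformly in $\tilde g$. So in the proof of Lemma 6 we may define $S'$ with $C^N$ in place of $C^k$.

Since $\lambda$ vanishes near the origin, $w\in C_c^\infty(0,1)$. Hence

$$\|(\psi w)*\eta\|_{L^2}\le C_N\|\psi\|_{C^N}\|\eta\|_{H^{-N}}.$$

We also have $|\mathcal D(\psi,f)|\le C_N\|\psi\|_{L^1(m)}\|f\|_{C^N}\|\eta\|_{H^{-N}}$. Together these give $S'\le C_N\|\eta\|_{H^{-N}}$, so the divergence is at most $C+C_Nn\|\eta\|_{H^{-N}}^2$.

Use family (c) of Section 4.2 with this $N$ and with $h=n^{-1/(2r+2N+1)}$. We obtain $R_n\ge c_Nn^{-r/(2r+2N+1)}$ for all large $n$. Since $N$ is arbitrary, the theorem follows. ∎
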